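\documentclass[10pt,conference,twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ov}{{\bf o}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\title{A Counting Proof of the Byzantine Bounds for Regenerating Codes with Genuine Collaborative Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative regenerating codes repair several storage nodes at once by letting the newcomers exchange data. Oggier and Datta bounded the amount of data that such codes can store when some nodes are selfish or polluting. We prove both bounds by one direct count, with no flow graph, minimization over cuts or linear algebra. The bound for selfish nodes holds for every code. The bound for polluting nodes is proved for all codes, linear or not, whose repair is genuine, meaning that honest newcomers end up with unpolluted blocks. The original argument also relies on this assumption. We then remove it for linear codes, and for arbitrary codes on sufficiently many nodes. An explicit code shows that it cannot be removed altogether.
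\end{abstract}
\textbf{Keywords:} distributed storage, collaborative repair, Byzantine faults, resiliency capacity, Singleton bound

\section{Introduction}

A networked storage system survives the loss of its nodes only if it keeps rebuilding the redundancy they held. Regenerating codes \cite{DGWWR} reduce the traffic this requires, and their collaborative variants \cite{KLS,Shum} reduce it further by repairing several nodes together. Each new node then depends both on the old nodes and on its fellow newcomers. Oggier and Datta \cite{OD} asked what this dependence costs under two kinds of misbehavior:
\begin{itemize}
\item \emph{Selfish nodes} send nothing during repair.
\item \emph{Polluting nodes} send false data during repair.
\end{itemize}
Their main result \cite[Props.~3 and~4]{OD} is a pair of upper bounds on the size of the stored object, in which a selfish node cancels one repair link and a polluting node cancels two.

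Their proof splits each newcomer into three vertices of a flow graph, evaluates a family of cuts, and minimizes over the family by concavity. For polluting nodes, it supposes that a newcomer receives linear equations and must single out the valid ones, and it appeals to the limits of Byzantine agreement for the factor two. In particular, newcomers are required to correct the errors they receive. Following \cite{MKM}, we call this \emph{genuine repair}. It is used in the argument of \cite{OD}, although the statement there does not list it.

This paper makes three contributions. (i) We prove the selfish bound for all codes by counting the possible contents of $k$ nodes. One exchange of messages then gives the polluting bound for all codes with genuine repair, even with both kinds of fault present. This is the simpler proof, and Section~\ref{sec:bounds} contains all of it. (ii) We show that genuine repair is not needed if the code is linear, or if the network has $k-1$ more nodes than one repair involves. (iii) We show that with none of these three assumptions the polluting bound is false.

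\section{Collaborative regeneration in brief}

We use the parameters of \cite{OD} and describe a code by its encoding functions, as in \cite{SH}. An object $\ov$, one of $q^B$ possibilities, is stored on nodes $1,\ldots,n$. Each node holds a \emph{block} of $\alpha$ symbols. Here ``$a$ symbols'' means an element of a set of size at most $q^a$, so sizes need not be integers. A data collector reads the blocks of any $k$ nodes and must output $\ov$.

In each \emph{generation} $i=0,1,\ldots$, any $t$ nodes may fail. They are replaced by $t$ newcomers, which take over their numbers and proceed as follows.
\begin{enumerate}
\item Each newcomer contacts any $d$ live nodes, its \emph{helpers}. Each helper sends it $\beta$ symbols computed from the helper's block.
\item Each newcomer sends every other newcomer $\beta'$ symbols computed from what it downloaded in step 1.
\item Each newcomer computes its block from all it has received.
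\end{enumerate}
As usual, $k\le d$ and $n\ge d+t$. The \emph{schedule} lists which nodes fail, which are contacted and which stay silent. The encoding functions are arbitrary, and may depend on the schedule so far. Both exact and functional repair are thus covered.

\section{Model of Byzantine faults}

In generation $i$, up to $\Lc_0$ live nodes and $l_i$ newcomers are selfish, and send no messages. Up to $\Bc_0$ live nodes and $b_i$ newcomers are polluting, and may replace any of their messages by arbitrary values. As in the analysis of \cite{OD}, no outside information such as trusted hashes is available, and all nodes answer the data collector truthfully. Allowing lies to the collector could only lower the capacity.

A code is \emph{resilient} if every data collector succeeds, for every object, every schedule and every permitted pollution. A run of the system is \emph{clean} if no message is polluted. Selfish nodes may be silent in a clean run. Repair is \emph{genuine} if every honest newcomer always stores the block it would store in the clean run with the same object and schedule.

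The resiliency capacity $C_{r,s}(\alpha,\beta,\beta')$ is the supremum of $B$ over codes resilient to selfish nodes. Likewise, $C_{r,p}(\alpha,\beta,\beta')$ is the supremum over codes with genuine repair that are resilient to polluting nodes.

\section{Counting bounds under Byzantine failures}
\label{sec:bounds}

Fix any integers $u_0,\ldots,u_{g-1}$ with $1\le u_i\le t$ and sum $k$. Write $x^+=\max\{x,0\}$, and put
\begin{align*}
s_i&=u_0+\cdots+u_{i-1},\\
d_i&=(d-\Lc_0-2\Bc_0-s_i)^+,\\
t_i&=(t-l_i-2b_i-u_i)^+.
\end{align*}
Both bounds of \cite{OD} are cases of the inequality $B\le M$, where
\begin{equation}\label{eq:M}
M=\sum_{i=0}^{g-1}u_i\min\{\alpha,\ d_i\beta+t_i\beta'\}.
\end{equation}

We need only one schedule. In generation $i<g$, nodes $s_i+1,\ldots,s_i+t$ fail, and every newcomer contacts the other $d$ nodes among $1,\ldots,d+t$. The $u_i$ newcomers in
\[
U_i=\{s_i+1,\ldots,s_i+u_i\}
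\]
do not fail again. At the end, the data collector reads nodes $1,\ldots,k$, that is, $U_0,\ldots,U_{g-1}$.

Apart from $U_0,\ldots,U_i$, generation $i$ involves $d-s_i$ helpers and $t-u_i$ newcomers. Deal these out into four sets, in the following order and as long as the supply lasts:
\begin{center}
\begin{tabular}{c|cccc}
 & $S_i$ & $P_i$ & $Q_i$ & $T_i$ (the rest)\\
\hline
helpers & $\Lc_0$ & $\Bc_0$ & $\Bc_0$ & $d_i$\\
newcomers & $l_i$ & $b_i$ & $b_i$ & $t_i$
\end{tabular}
\end{center}
The nodes of $S_i$ stay silent. In the clean run, let $W_i$ be the list of blocks stored by $U_i$, and let $X_i$ be the list of messages from $T_i$ to $U_i$. Both are functions of the object. The list $W_i$ has $u_i\alpha$ symbols, and $X_i$ has $u_i(d_i\beta+t_i\beta')$ symbols.

\subsection{Selfish nodes}

\begin{prop}\label{prop:selfish}
If $\Bc_0=0$ and all $b_i=0$, every resilient code satisfies $B\le M$. That is, $C_{r,s}(\alpha,\beta,\beta')$ is at most
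\[
\sum_{i=0}^{g-1}u_i\min\{\alpha,(d-\Lc_0-s_i)^+\beta+(t-l_i-u_i)^+\beta'\}.
\]
\end{prop}

\begin{IEEEproof}
Here $P_i$ and $Q_i$ are empty, so every message entering $U_i$ from outside comes from $U_0,\ldots,U_{i-1}$ or from $T_i$. These messages determine those exchanged inside $U_i$, and then the blocks of $U_i$. Hence
\begin{equation}\label{eq:key}
W_i\text{ is determined by }W_0,\ldots,W_{i-1}\text{ and }X_i.
\end{equation}
Once $W_0,\ldots,W_{i-1}$ are fixed, $W_i$ therefore takes at most $q^{u_i(d_i\beta+t_i\beta')}$ values. It also takes at most $q^{u_i\alpha}$ values. Multiplying over $i$, we find that $(W_0,\ldots,W_{g-1})$ takes at most $q^M$ values. The data collector recovers the object from this list, so $q^B\le q^M$.
\end{IEEEproof}

\subsection{Polluting nodes}

\begin{prop}\label{prop:polluting}
Every resilient code with genuine repair satisfies $B\le M$. In particular, $C_{r,p}(\alpha,\beta,\beta')$ is at most
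\[
\sum_{i=0}^{g-1}u_i\min\{\alpha,(d-2\Bc_0-s_i)^+\beta+(t-2b_i-u_i)^+\beta'\}.
\]
\end{prop}

\begin{IEEEproof}
By the count above, it suffices to prove (\ref{eq:key}). Let $\ov$ and $\ov'$ have the same $W_0,\ldots,W_{i-1}$ and $X_i$. Consider two runs, each clean except as stated:
\begin{itemize}
\item the object is $\ov$, and $P_i$ sends to $U_i$ the messages of the clean run of $\ov'$;
\item the object is $\ov'$, and $Q_i$ sends to $U_i$ the messages of the clean run of $\ov$.
\end{itemize}
Both attacks are permitted. The newcomers outside $U_i$ download unaltered data, so all other messages entering $U_i$ keep their clean values.

In both runs, then, $U_i$ receives the messages of $\ov'$ from $P_i$, those of $\ov$ from $Q_i$, and messages common to $\ov$ and $\ov'$ from $T_i$ and $U_0,\ldots,U_{i-1}$. So $U_i$ stores the same blocks in both runs. As repair is genuine, these blocks are $W_i(\ov)$ in the first run and $W_i(\ov')$ in the second. Thus $W_i(\ov)=W_i(\ov')$.
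\end{IEEEproof}

\subsection{Reading the bounds}

The factor two counts the sets $P_i$ and $Q_i$: the group $U_i$ cannot tell which of them is lying. Because the lies go only to $U_i$, and $U_i$ is treated as a single receiver, one step handles both the download and the collaboration phase.

The formulas in \cite{OD} are printed without positive parts. They agree with ours whenever their coefficients of $\beta$ and $\beta'$, which count links, are nonnegative.\footnote{The upper limit $g$ of the sum in \cite[Prop.~4]{OD} should read $g-1$, as $u_g$ is undefined.} Outside that range the positive parts cannot be omitted. For instance, $d=k=t=u_0=2$, $\Lc_0=0$ and $l_0=1$ would give the bound $2\min\{\alpha,2\beta-\beta'\}$, which is negative when $\beta'>2\beta$.

\section{Codes that let pollution spread}
\label{sec:spread}

A code might let honest nodes store polluted blocks and leave error correction to the data collector. This section examines that wider model. It is not needed for the proofs above. We call a code \emph{linear} if $\ov\in\FF_q^B$ and all blocks and messages are computed by $\FF_q$-linear maps. The collector's decoder remains arbitrary.

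\begin{prop}\label{prop:spread}
A resilient code, with or without genuine repair, satisfies $B\le M$ if (a) it is linear, or (b) $n\ge d+t+k-1$.
\end{prop}

\begin{IEEEproof}
Suppose that $B>M$.

(a) Use the same schedule, and imagine that both $P_i$ and $Q_i$ send zeros to $U_i$, for all $i$. The count in Proposition~\ref{prop:selfish} shows that the collector's view then takes at most $q^M$ values. By linearity, some $\ov\ne0$ gives the zero view. Let $e$ and $f$ list the errors (sent minus prescribed message) made in that run by the sets $P_i$ and $Q_i$ respectively. The view is a linear function $\Phi$ of the object and the added errors, so $\Phi(\ov,e,f)=0$ gives
\[
\Phi(\ov,e,0)=\Phi(0,0,-f).
\]
Two permitted runs with different objects give the same view, a contradiction.

(b) Keep the same failures. The last $d$ of the $n$ nodes never fail, since $s_i+t\le k-1+t\le n-d$. Call $U_i$ \emph{narrow} if $d_i\beta+t_i\beta'<\alpha$. Let the nodes of a narrow $U_i$ contact nodes $1,\ldots,s_i$ and the last $d-s_i$ nodes, and form $S_i,P_i,Q_i,T_i$ as before. Let every other newcomer contact the last $d$ nodes. No faults occur in generations where $U_i$ is not narrow.

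From the clean run of each object, record $X_i$ if $U_i$ is narrow and $W_i$ otherwise. A record has $M$ symbols, so two objects $\ov\ne\ov'$ share a record. Perform the two attacks of Proposition~\ref{prop:polluting}, now against all narrow groups. Every newcomer outside the narrow groups still downloads clean data.

By induction on $i$, the group $U_i$ stores the same blocks in both runs. If it is not narrow, it stores the recorded $W_i$. If it is narrow, it receives equal messages from the earlier groups by induction, and from $P_i$, $Q_i$ and $T_i$ as before. The collector again sees the same blocks for different objects, a contradiction.
\end{IEEEproof}

In a smaller network, the newcomers outside $U_i$ may have to contact a node that was polluted earlier. That node can tell them what it is unsure about, and they can settle the doubt with very few symbols. The following code uses this to exceed $M$.

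\begin{ex}\label{ex:counter}\rm
Let $n=5$, $k=d=2$ and $t=3$, so that $n$ is one short of condition (b). There are no selfish nodes, $\Bc_0=0$, $b_0=1$, and $b_i=0$ for $i\ge1$. Taking $u_0=u_1=1$ gives $M\le3\beta+2\beta'$. We construct a code that is resilient for any number of generations and has
\[
B=\alpha=123m,\quad \beta=32m+O(\log m),\quad \beta'=13m+2.
\]
Then $M\le122m+O(\log m)<B$ for large $m$.

\emph{Shares.} Call a node \emph{initial} if it was present at the start, \emph{early} if it joined in generation $0$, and \emph{late} otherwise. Choose $15$ pairwise independent vectors in $\FF_{17}^2$, one label for each kind and node number, and identify each node with its label. The object consists of $39m$ vectors $r\in\FF_{17}^2$ and $15m$ symmetric $2\times2$ matrices $A$, for $78m+45m$ symbols. The \emph{share} of node $x$ is the list of all $r^Tx$ and all $Ax$. Any two shares determine the object. Initial nodes store the whole object.

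\emph{Ordinary repair.} Helpers $x,w$ that know their shares can give three newcomers theirs, by the methods of \cite{Shum} and \cite{RSK}. Each newcomer $v$ takes a third of the vectors $r$, downloads $r^Tx$ and $r^Tw$, solves for $r$, and sends $r^Tv'$ to each other newcomer $v'$. For every $A$ it also downloads $v^TAx$ and $v^TAw$, which determine $Av$ by symmetry. This takes $28m$ symbols per helper link and $13m$ per collaboration link.

\emph{Generation $0$.} Divide the matrices into three batches of $5m$, one per early node. Tag each matrix $A$ with a late label $z_A$, using each of the five late labels $m$ times per batch. The two helpers send each early node $x$ its share, except that for $A$ in its batch they send only $z_A^TAx$. This is $39m+20m+5m$ symbols, or $32m$ from each helper.

For the $5m$ matrices in the batch of $x$, each other early node $y$ knows $Ay$ and sends $y^TAx=x^TAy$ to $x$. Together with $z_A^TAx$, this yields a value for $Ax$. So $x$ obtains two \emph{candidates} for its share, one from each fellow newcomer, and stores both. At least one is correct.

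\emph{Later generations.} Use ordinary repair, with an early helper $x$ sending its messages for both candidates. The two messages to $v$ can differ only for the $4m$ matrices in the batch of $x$ with $z_A\ne v$, so $32m$ symbols suffice. The part of the repair concerning the vectors $r$ is unaffected. For each early helper $x$, the newcomers identify a correct candidate as follows, where $w$ is the other helper. They store this bit along with their shares.
\begin{itemize}
\item If $w$ is late, then $x$ was one of its helpers, since $n=d+t$. So $w$ has stored the bit, and sends it.
\item Otherwise, if its candidates differ, $x$ sends the index of a matrix $A$ on which they do, and both values of $Ax$. This takes $O(\log m)$ symbols. Since $A$ is in the batch of $x$, node $w$ knows $Aw$ exactly. The newcomers exchange their symbols $v^TAw$, and so learn $Aw$ and $w^TAx$. The two values of $Ax$ are distinct and have the same product with $z_A$. As $w$ and $z_A$ are independent, their products with $w$ differ, which identifies the correct one.
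\end{itemize}

\emph{Data collection.} Initial and late nodes supply correct shares. Suppose an early node $x$ is read together with $w$. If $w$ is late, its bit selects the share of $x$. Otherwise $w$ supplies $w^TAx$ for each $A$ in the batch of $x$, and with $z_A^TAx$ this determines $Ax$. The collector always obtains two correct shares, and hence the object.
\end{ex}

The example uses the fact that pollution is confined to generation $0$. That is enough to refute the unrestricted bound. We do not know whether a similar code exists when all the $b_i$ are equal.

\section{Related works}

The bounds are due to Oggier and Datta \cite{OD}, and we know of no other proof of them for collaborative repair. Without faults, (\ref{eq:M}) is the cut-set bound of \cite{KLS,Shum,SH}. Our schedule realizes the extremal flow graph described by Kermarrec, Le Scouarnec and Straub \cite{KLS}. Their concavity argument, which \cite{OD} follows, bounds all cuts from below. That is needed for achievability, but not for an upper bound. Conditioning on one group of nodes after another is the counting form of a familiar entropy argument, see \cite{SRKR,RKV}.

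For the repair of one node at a time, Pawar, El Rouayheb and Ramchandran \cite{PER} proved a Singleton-type bound against an omniscient adversary. Rashmi et al.\ \cite{RSRK} stated a version for errors and erasures together. Mahdaviani, Khisti and Mohajer \cite{MKM} require genuine repair, and derive their bound from a modified flow graph. In these works the adversary also lies to the data collector, and there is no collaboration phase.

Confusing two objects by corrupting half of their disagreements in each is the classical reason why correcting $b$ errors requires distance $2b+1$. Combined with Singleton's count \cite{Sin}, it underlies the network bounds of \cite{YC,KTT,KHEA,PER}. Splitting an error in two, as in Proposition~\ref{prop:spread}(a), is its standard linear form. We claim neither idea. Our part is to apply them to a whole group $U_i$ at once, so that the fault-free count goes through unchanged.

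Kim, Ho, Effros and Avestimehr \cite{KHEA} showed that feedback across a cut matters for such bounds, and that nonlinear network codes can outperform linear ones. Example~\ref{ex:counter} brings this effect to storage, using Shum's collaborative code \cite{Shum} and the product-matrix code \cite{RSK} as components. Choosing between two candidates by naming a place where they differ is a known device in interactive communication \cite{Orl}.

\section{Conclusion}

Both Byzantine bounds follow from one fact: given the earlier groups, the blocks of a group of newcomers are determined by $d_i$ download messages and $t_i$ collaboration messages per member. With selfish nodes this is immediate. With polluting nodes and genuine repair, it follows by comparing two runs. Without genuine repair, the bound still holds for linear codes and for $n\ge d+t+k-1$, but it can fail otherwise.

\end{document}
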